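\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\I}[1]{\mathbf{1}_{#1}}
\newcommand{\QR}{\mathbb{Q}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf On the complexity of switching linear regression:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lauer proved that switching linear regression, although NP-hard, can be solved exactly in polynomial time when the dimension $d$ and the number of modes $n$ are fixed and the data are in general position. This note gives a short, self-contained proof. It shows that every minimum-error classification of the data can be read off any solution of a system of at most $nd+1$ linear equations, taken from an explicit list of linear size. The argument needs no general position assumption and lowers the exponent in the running time from $2dn(n-1)$ to $nd+1$.
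\end{abstract}

\section{Introduction}
\label{sec:intro}

In switching regression, a basic problem of hybrid system identification (see \cite{Paoletti07,LauerBloch19} for surveys), several linear models must be fitted to a data set without knowing which model produced which point. This note is about the time needed to find a best fit, and more precisely about why this time is polynomial once the dimension and the number of models are fixed.

Write $[n]=\{1,\dots,n\}$, and let $\I{C}$ be $1$ if the condition $C$ holds and $0$ otherwise. Errors are measured by a polynomial-time computable loss $\ell:\QR\to\QR^+$ such that
\begin{equation}\label{eq:loss}
	\ell(0)=0\qquad\mbox{and}\qquad \ell(e)<\ell(e')\Leftrightarrow |e|<|e'|\quad\mbox{for all } e,e'\in\QR .
\end{equation}
\begin{problem}[Switching linear regression]\label{pb:min}
The input consists of $N$ points $(\g x_i,y_i)\in\QR^d\times\QR$ and a number of modes $n$ with $2\leq n\leq N/d$. Compute parameter vectors $\g w_1,\dots,\g w_n\in\QR^d$ and a classification $\g q\in[n]^N$ that minimize the cost
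\begin{equation}\label{eq:cost}
	\frac1N\sum_{i=1}^N\ell(y_i-\g w_{q_i}^T\g x_i).
\end{equation}
\end{problem}
Either group of variables is easy to optimize when the other is known. For given parameter vectors, a best classification is
\begin{equation}\label{eq:classif}
	q_i=\min\Big(\argmin_{j\in[n]}|y_i-\g w_j^T\g x_i|\Big),\quad i\in[N],
\end{equation}
where ties go to the smallest index. For a given classification, the best parameter vectors solve the ordinary regression problems
\begin{equation}\label{eq:wj}
	\min_{\g w_j\in\QR^d}\ \sum_{i\,:\,q_i=j}\ell(y_i-\g w_j^T\g x_i),\quad j\in[n],
\end{equation}
with $\g w_j=\g 0$, say, for an empty mode. It is therefore enough to produce a short list that contains every classification of the form~\eqref{eq:classif}.

Lauer \cite{Lauer16} showed that Problem~\ref{pb:min} is NP-hard, and built such a list, of length $\O(N^{2dn(n-1)})$, for data in general position. His construction has four steps. The rule~\eqref{eq:classif} is rewritten, away from ties, as a majority vote among products of linear classifiers. These classifiers are enumerated with a theorem from \cite{Lauer15}, obtained by rotating hyperplanes. General position is used to bound the number of tied points. Finally, all possible sets of tied points and all their labelings are tried. Later work includes a branch-and-bound method \cite{Lauer18a} and an algorithm that is linear in $N$ for a modified problem \cite{Berger22}, but we have not found a different proof of Lauer's theorem in the literature. One could be obtained from an arrangement in parameter space, as is done for $k$-means clustering in \cite{Inaba94}. That route would also give an exponent linear in $nd$, but it leaves the main work to an algorithm that constructs the faces of a possibly degenerate hyperplane arrangement \cite{Edelsbrunner86}.

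The proof in Sect.~\ref{sec:exact} uses neither Lauer's four steps nor arrangements. After a rescaling, each classification~\eqref{eq:classif}, ties included, is forced by linear inequalities with right-hand sides $0$ or $1$, and a point satisfying all of them is found by turning a few into equations. The tools are classical. Rescaling to a unit margin and passing to a basic solution is a device from threshold logic \cite{Muroga61}, also familiar from support vector machines, and Lemma~\ref{lem:face} is due to Hoffman and Kruskal \cite{Hoffman56}. Homogeneous coordinates and the splitting of an absolute value into two linear inequalities are used for robust regression, under general position, in \cite{Lauer18b}. Our contribution is the observation that these tools alone prove the theorem. For completeness, Sect.~\ref{sec:nphard} first recalls why the dimension must be fixed.

\section{NP-hardness}
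\label{sec:nphard}

The following is Theorem~1 of \cite{Lauer16}; hardness of the noiseless case with two modes appears earlier in \cite[Proposition~1]{Yi14}. It is not used in Sect.~\ref{sec:exact}.
\begin{theorem}\label{thm:NPhard}
Problem~\ref{pb:min} is NP-hard for every loss satisfying~\eqref{eq:loss}, even when $n=2$.
\end{theorem}
We give Lauer's reduction in symmetric coordinates, which shortens its verification. It starts from the following NP-complete problem \cite{Garey79}.
\begin{problem}[Partition]\label{pb:partition}
For a vector $\g s$ of $d$ positive integers, decide whether $\g\sigma^T\g s=0$ for some $\g\sigma\in\{-1,1\}^d$.
\end{problem}
\begin{proof}[Proof of Theorem~\ref{thm:NPhard}]
Let $\g e_1,\dots,\g e_d$ be the standard basis of $\QR^d$. Take $n=2$ and the $2d+1$ points $(\g e_k,1)$, $(\g e_k,-1)$, $k\in[d]$, and $(\g s,0)$. By~\eqref{eq:loss}, cost zero is attainable if and only if there are $\g w_1,\g w_2$ such that each point is fitted exactly by one of them. For the first $2d$ points, this means $\g w_1=-\g w_2\in\{-1,1\}^d$. For the last one, it then means $\g w_1^T\g s=0$. So cost zero is attainable exactly when the answer to Problem~\ref{pb:partition} is yes.
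\end{proof}

\section{Polynomial time complexity in $N$}
\label{sec:exact}

From now on, $n$ and $d$ are fixed. As in the running time estimates of \cite{Lauer16}, an operation on scalars (arithmetic, a comparison or an evaluation of $\ell$) counts as one step; bit sizes are dealt with in Remark~\ref{rem:bits}. We keep only the second of the two assumptions of \cite{Lauer16}.
\begin{assumption}\label{ass:subpb}
For any set of at most $N$ points, a minimizer over $\g w\in\QR^d$ of $\sum_i\ell(y_i-\g w^T\g x_i)$ can be computed within a polynomial time $T(N)$.
\end{assumption}
This time includes reading the points, so $T(N)\geq N$.
\begin{theorem}\label{thm:poly}
For fixed $n$ and $d$, and under Assumption~\ref{ass:subpb}, every instance of Problem~\ref{pb:min} can be solved in time $T(N)\O(N^{nd+1})$.
\end{theorem}
Since $n\geq2$, we have $nd+1<2nd\leq 2dn(n-1)$. Thus Theorem~\ref{thm:poly} contains Theorem~2 of \cite{Lauer16}, which gives the bound $T(N)\O(N^{2dn(n-1)})$ for data in general position. It will follow from Corollary~\ref{col:exact}, which analyzes an explicit algorithm.

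We need one elementary fact on linear inequalities (\cite{Hoffman56}; see also \cite[Theorem~8.4]{Schrijver86}), and we include its proof.
\begin{lemma}\label{lem:face}
Let $P\subseteq\QR^D$ be a nonempty set defined by finitely many rational inequalities $\g a_l^T\g u\geq b_l$. Then some system of at most $D$ of the equations $\g a_l^T\g u=b_l$ is solvable and has all its solutions in $P$.
\end{lemma}
\begin{proof}
Start with the empty system, whose solution set $A=\QR^D$ meets $P$. As long as $A\not\subseteq P$, follow the segment from a point of $A\cap P$ to a point $\g v\in A\setminus P$, and stop at the first point $\g z$ at which one of the inequalities violated by $\g v$ holds with equality. Then $\g z\in A\cap P$. Add that equation to the system. The new solution set contains $\g z$ but not $\g v$, so it still meets $P$ and has smaller dimension. This can happen at most $D$ times.
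\end{proof}

To apply the lemma, we make the residuals linear by adding a variable $t$. Let $D=nd+1$ and, for $\g u=(t,\g w_1,\dots,\g w_n)\in\QR^D$, set
$$
	r_{ij}(\g u)=t\,y_i-\g w_j^T\g x_i,\qquad q_i(\g u)=\min\Big(\argmin_{j\in[n]}|r_{ij}(\g u)|\Big).
$$
The classification $\g q(\g u)\in[n]^N$ is defined for every $\g u$, and it is the one in~\eqref{eq:classif} when $t=1$. Consider the $4n(n-1)N$ linear equations
\begin{equation}\label{eq:list}
	\pm\, r_{ik}(\g u)\pm r_{ij}(\g u)=\I{k<j},\qquad i\in[N],\quad j,k\in[n],\quad j\neq k,
\end{equation}
in which the two signs are chosen independently.

\begin{proposition}\label{prop:system}
For every $\g u^*\in\QR^D$, some system of at most $D$ equations from~\eqref{eq:list} is solvable and is such that $\g q(\g u)=\g q(\g u^*)$ for all its solutions $\g u$.
\end{proposition}
\begin{proof}
Let $\g q=\g q(\g u^*)$. Multiplying $\g u^*$ by a positive integer does not change $\g q$, so we may assume that all the $r_{ik}(\g u^*)$ are integers. Choose $\sigma_{ik}\in\{-1,1\}$ with $\sigma_{ik}r_{ik}(\g u^*)=|r_{ik}(\g u^*)|$, and let $P$ be the set of all $\g u\in\QR^D$ such that
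\begin{equation}\label{eq:P}
	\sigma_{ik}\,r_{ik}(\g u)-|r_{iq_i}(\g u)|\geq\I{k<q_i},\qquad i\in[N],\quad k\in[n]\setminus\{q_i\}.
\end{equation}
At $\g u^*$, the left-hand side is a nonnegative integer, and a positive one if $k<q_i$. Hence $\g u^*\in P$. For any $\g u\in P$, \eqref{eq:P} gives $|r_{ik}(\g u)|\geq|r_{iq_i}(\g u)|$, strictly if $k<q_i$. Hence $\g q(\g u)=\g q$ throughout $P$.

Each condition in~\eqref{eq:P} is the pair of linear inequalities $\sigma_{ik}r_{ik}(\g u)\pm r_{iq_i}(\g u)\geq\I{k<q_i}$, and the corresponding equations belong to~\eqref{eq:list}. Lemma~\ref{lem:face} now gives the required system.
\end{proof}

This leads to the following algorithm.
\begin{quote}
{\bf Algorithm.} For each solvable system of at most $nd+1$ equations from~\eqref{eq:list}, compute one solution $\g u$ by Gaussian elimination, solve the regression problems~\eqref{eq:wj} for the classification $\g q(\g u)$, and evaluate the cost~\eqref{eq:cost} of the result. Return a result of least cost.
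\end{quote}

\begin{corollary}\label{col:exact}
Under Assumption~\ref{ass:subpb}, this algorithm returns a global solution of Problem~\ref{pb:min} in time $T(N)\O(N^{nd+1})$.
\end{corollary}
\begin{proof}
A global solution exists, because there are finitely many classifications and the minima in~\eqref{eq:wj} are attained for each of them. Let $\g w_1^*,\dots,\g w_n^*$ be its parameter vectors. By~\eqref{eq:classif}, we can take its classification to be $\g q(\g u^*)$ with $\g u^*=(1,\g w_1^*,\dots,\g w_n^*)$. By Proposition~\ref{prop:system}, the algorithm visits this classification, and solving~\eqref{eq:wj} for it yields the optimal cost.

There are $\O(N^{nd+1})$ systems to examine. Each takes $\O(1)$ steps for the elimination, $\O(N)$ steps for the classification and the cost, and at most $nT(N)$ steps for the regressions.
\end{proof}

This completes the proof of Theorem~\ref{thm:poly}.

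\begin{remark}\label{rem:bits}
The algorithm also runs in polynomial time on a Turing machine. If the entries of the data have at most $b$ bits, each $\g u$ comes from a bounded number of arithmetic operations on them, and so has $\O(b)$ bits whatever the value of $N$. The regression routine is only called on subsets of the original data, and each cost is an average of $N$ rationals computed in polynomial time.
\end{remark}

\begin{remark}\label{rem:exactlist}
The list can be made to contain exactly the classifications~\eqref{eq:classif}, as in Theorem~3 of \cite{Lauer16}. Add the equation $t=1$ to~\eqref{eq:list} and the inequality $t\geq1$ to~\eqref{eq:P}. The proof of Proposition~\ref{prop:system} remains valid for every $\g u^*$ with first coordinate $1$, so the computed solutions with $t\geq 1$ yield all these classifications. They yield no others, since $\g q(\g u)=\g q(\g u/t)$. Writing the list takes $\O(N^{nd+2})$ steps, and $nd+2\leq 2dn(n-1)$.
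\end{remark}

\begin{remark}
A second pass lowers the exponent in Theorem~\ref{thm:poly} to $nd$. Let $M$ be the largest value of $t$ among the solutions computed in Remark~\ref{rem:exactlist}. Finding $M$ involves no classification or regression and takes $\O(N^{nd+1})$ steps. Each set $P$ of that remark contains a point with $1\leq t\leq M$ and is stable under multiplication by rationals $\lambda\geq1$, so it contains a point with $t=M$. By Lemma~\ref{lem:face} in the remaining $nd$ variables, the algorithm may fix $t=M$ and use systems of at most $nd$ equations. As $T(N)\geq N$, the total time is $T(N)\O(N^{nd})$.
\end{remark}

\section{Conclusions}
\label{sec:discuss}

For a fixed dimension and number of modes, the polynomial complexity of switching linear regression follows from a rescaling and one elementary property of linear inequalities. Ties are settled by the right-hand sides in~\eqref{eq:list}, so noiseless data, repeated points and coinciding models need no separate treatment. The running time remains exponential in $nd$, and Theorem~\ref{thm:NPhard} rules out a polynomial dependence on $d$ unless P${}={}$NP. We do not know whether the exponent $nd$ can be substantially reduced.

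\end{document}
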